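# Optimal Sample and Communication Complexity of Federated Minimax Optimization under the Two-Sided PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-sided Polyak-Łojasiewicz (PL-PL) condition is a standard setting in which nonconvex-nonconcave minimax problems can be solved globally. We determine its stochastic complexity up to logarithmic factors. With smoothness $l$, condition numbers $\kappa_1,\kappa_2$ and gradient variance $\sigma^2$, reaching duality gap $\epsilon$ takes $\tilde\Theta(\kappa_1\kappa_2+\kappa_1^2\kappa_2^2\sigma^2/(l\epsilon))$ stochastic gradients. Sharing this work among many clients takes $\tilde\Theta(\kappa_1\kappa_2)$ communication rounds. The lower bounds hold for all randomized algorithms. They also show that the $\kappa^2\epsilon^{-4}$ sample complexity of FESS-GDA for nonconvex-PL problems is optimal, even if only an $\epsilon$-stationary point of the objective is required.

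## 1 INTRODUCTION

Minimax problems arise in adversarial training, robust learning and generative modeling, often with data spread over many clients. Without further structure, even their stationary points can take exponentially many queries to find (Bernasconi et al., 2026). A PL inequality for each player restores global tractability without requiring convexity (Yang et al., 2020).

Shen et al. (2024) gave the first guarantees for general federated PL-PL problems. Write $\kappa'=\max\{\kappa_1,\kappa_2\}$ and $\kappa''=\min\{\kappa_1,\kappa_2\}$. Their algorithm FESS-GDA comes within distance $\epsilon$ of a solution using $\tilde O(\kappa'^3\kappa''^4m^{-1}\epsilon^{-2})$ samples on each of $m$ clients. Such high powers could be an artifact of the analysis. **What do PL-PL problems really cost?**

The main result of Shen et al. assumes the PL inequality for the maximizer only. Its sample bound is quadratic in the condition number, whereas strong concavity allows a linear bound. **Is this loss necessary?**

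**Table 1:** Complexities for $l,\sigma,\Delta=\Theta(1)$, small $\epsilon$ and full participation. The round lower bounds apply whenever the per-client sample count is below a small constant times the single-client optimum.

| Result | Per-client samples | Rounds |
|---|---|---|
| **PL-PL, distance $\epsilon$** | | |
| FESS-GDA (Shen et al., 2024) | $\tilde O(\kappa'^3\kappa''^4m^{-1}\epsilon^{-2})$ | $\tilde O(\kappa'\kappa''^2)$ |
| Corollary 3.1 | $\tilde O(\kappa'^3\kappa''^2m^{-1}\epsilon^{-2})$ | $\tilde O(\kappa'\kappa'')$ |
| Corollary 4.1 | $\Omega(\kappa'^3\kappa''^2m^{-1}\epsilon^{-2})$ | $\tilde\Omega(\kappa'\kappa'')$ |
| **Nonconvex-PL, $\epsilon$-stationarity** | | |
| FESS-GDA (Shen et al., 2024) | $O(\kappa^2m^{-1}\epsilon^{-4})$ | $O(\kappa\epsilon^{-2})$ |
| Corollary 4.2 | $\Omega(\kappa^2m^{-1}\epsilon^{-4})$ | $\tilde\Omega(\kappa\epsilon^{-2})$ |

### 1.1 Problem Setting

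We consider
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\Big\{f(x,y)=\frac1M\sum_{i=1}^Mf_i(x,y)\Big\}.$$
An algorithm runs for $R$ rounds. In each round, $m$ clients make up to $K$ adaptive stochastic gradient queries each and may then share everything they know. The per-client sample complexity is $KR$, and the communication complexity is $R$.

### 1.2 Contributions

- We prove a lower bound of $\Omega(\kappa_1\kappa_2+\kappa_1^2\kappa_2^2\sigma^2/(l\epsilon))$ samples for PL-PL problems, together with a trade-off between rounds and local samples (Theorem 4.1). This is the main result. It needs no span or zero-respecting restriction.
- We match these bounds up to logarithms with a smoothed proximal method (Theorem 3.1). This improves FESS-GDA by $\kappa''^2$ in samples and $\kappa''$ in rounds.
- We deduce that FESS-GDA is optimal for nonconvex-PL problems, for stationarity of both $f$ and $\Phi$ (Corollary 4.2).

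### 1.3 Related Works

**PL-PL.** Yang et al. (2020) analyzed alternating gradient descent ascent. Chen et al. (2022) obtained the factor $\kappa_1\kappa_2$ for finite sums with a proximal outer loop. Our algorithm uses that idea and the smoothing of Zhang et al. (2020) and Yang et al. (2022). Its analysis is standard.

**Lower bounds.** We use the chains of Carmon et al. (2020) and the rare-revelation noise of Arjevani et al. (2023). Yue et al. (2023) and Ou and Wang (2026) treat PL minimization. Pan and Li (2026) prove the deterministic bound $\Omega(\kappa l\Delta\epsilon^{-2})$ for nonconvex-PL problems. Wu et al. (2026) show that the stochastic nonconvex-strongly-concave complexity is linear in $\kappa$.

**Hardness of stationary points.** Our instance contains a component whose stationary points are hard to find. The closest result of this kind is due to Bernasconi et al. (2026). We build a different component, which fits inside an exactly PL-PL function. Its vector field follows the tube construction of Hirsch et al. (1989).

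## 2 PRELIMINARIES

**Notations.** Norms are Euclidean. Let $\Phi(x)=\max_yf(x,y)$, $\Psi(y)=\min_xf(x,y)$ and $\mathrm{gap}(x,y)=\Phi(x)-\Psi(y)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

**Assumption 2.1 (Smoothness).** $\nabla f$ is $l$-Lipschitz.

**Assumption 2.2 (Oracle).** Each query of client $i$ returns a fresh unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.

**Assumption 2.3 (Two-sided PL).** The optima defining $\Phi$ and $\Psi$ are attained, and for all $x,y$,
$$\|\nabla_xf\|^2\ge2\mu_1(f-\Psi(y)),\qquad\|\nabla_yf\|^2\ge2\mu_2(\Phi(x)-f).$$
We write $\kappa_j=l/\mu_j\ge1$.

**Assumption 2.4 (Saddle point).** The set $\mathcal S$ of saddle points is nonempty, with value $f^*$. The initial point satisfies $\mathrm{gap}(x_0,y_0)\le\Delta$.

## 3 FED-SPA

### 3.1 Algorithm

Federated Smoothed Proximal Ascent (Fed-SPA) adds $l\|x-z\|^2$ to $f$, ascends the resulting dual function, and then moves $z$. Each estimate $\hat g=(\hat g_x,\hat g_y)$ of $\nabla f$ is aggregated from client minibatches to accuracy $\nu$.

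**Algorithm 1 (Fed-SPA).** Set $z=x_0$. Repeat the following $I$ times and output $z$.

1. Set $y=y_0$.
2. Starting from $\hat x=z$, apply $\hat x\leftarrow z-\hat g_x(\hat x,y)/(2l)$ a total of $J$ times.
3. If $\|\hat g_y(\hat x,y)\|>9\nu$, set $y\leftarrow y+\hat g_y(\hat x,y)/(2l)$ and return to Step 2. Otherwise set $z\leftarrow\hat x$.

This produces the $x$-component. A second run, with the players exchanged, produces the $y$-component.

### 3.2 Convergence

All proofs are in the supplementary material.

**Theorem 3.1.** Let Assumptions 2.1–2.4 hold and let $0<\epsilon\le\Delta$. Suppose $m=M$ or all $f_i$ are equal. With the parameters in Appendix F, Fed-SPA reaches gap at most $\epsilon$ with high probability. It uses $\tilde O(\kappa_1\kappa_2)$ rounds and
$$\tilde O\Big(\kappa_1\kappa_2+\frac{\kappa_1^2\kappa_2^2\sigma^2}{ml\epsilon}\Big)$$
samples per client.

**Corollary 3.1.** Distance at most $\epsilon$ from $\mathcal S$ is reached in $\tilde O(\kappa'\kappa'')$ rounds with $\tilde O(\kappa'\kappa''+\kappa'^3\kappa''^2\sigma^2/(ml^2\epsilon^2))$ samples per client.

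## 4 LOWER BOUNDS

### 4.1 PL-PL

**Theorem 4.1.** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa_1,\kappa_2\ge\kappa_0$, let $0<\epsilon\le c\Delta$, and put
$$N=1+\frac{\kappa_1\kappa_2\sigma^2}{l\epsilon}.$$
Suppose a randomized algorithm reaches gap at most $\epsilon$ with probability at least $1/2$ on every finite-dimensional instance of Assumptions 2.1–2.4 with identical clients. Then
$$mKR\ge c\,\kappa_1\kappa_2N\qquad\text{and}\qquad R\ln m+\frac{KR}{N}\ge c\,\kappa_1\kappa_2.\tag{1}$$

By the second inequality, either each client does a constant fraction of the work of solving the problem alone, or $\Omega(\kappa_1\kappa_2/\ln m)$ rounds are needed.

**Corollary 4.1.** Suppose the goal is distance at most $\epsilon$ from $\mathcal S$, where $l\epsilon^2\le c\kappa'\Delta$. Then (1) holds with $N=1+\kappa'^2\kappa''\sigma^2/(l^2\epsilon^2)$.

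**Idea of the proof.** We want to hide $\kappa_1\kappa_2$ directions in sequence, each behind a gradient of squared norm about $l\epsilon/(\kappa_1\kappa_2)$. The two-sided condition resists this. Suppose the algorithm finds a stationary point of the part of $f$ it has already seen. The full gradient there is small, and the two PL inequalities make that point a solution. So the revealed part must have no stationary point that can be found.

In our instance the players play matching pennies on a sphere, so that either can best respond without approaching a solution. We remove the non-optimal critical points of this game with an *engine*, a periodic potential that keeps a nonzero gradient in an auxiliary variable. Real progress requires a chain of $\Theta(\kappa_1)$ links for $x$, each unlocked by $\Theta(\kappa_2)$ links of $y$, or the mirror image of this chain.

### 4.2 Nonconvex-PL

**Corollary 4.2.** Keep only the PL inequality in $y$, with $\kappa=\kappa_2\ge\kappa_0$, and let $\epsilon^2\le cl\Delta/\kappa$. Put $N=1+\kappa\sigma^2/\epsilon^2$. Finding, with probability $1/2$, a point with $\|\nabla f\|\le\epsilon$ or with $\|\nabla\Phi\|\le\epsilon$ requires
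$$mKR\ge c\,\frac{\kappa l\Delta}{\epsilon^2}N\qquad\text{and}\qquad R\ln m+\frac{KR}N\ge c\,\frac{\kappa l\Delta}{\epsilon^2}.$$

This matches Theorem 3.1 of Shen et al. (2024). Their guarantee includes the stronger requirement $\|\nabla_yf\|\le\epsilon/\sqrt\kappa$, and the corollary shows that dropping it saves nothing.

## 5 CONCLUSION

We determined the sample complexity of PL-PL minimax optimization and the number of rounds needed to parallelize it, up to logarithms. The bounds are dimension-free, and our instances have very large dimension. They concern bounded-variance oracles and do not cover mean-square-smooth ones.

---

# Supplementary Material

Appendix A fixes notation, and Appendix B builds the engine. Appendix C defines the hard instance, and Appendix D proves that it is PL-PL. Appendices E and F prove the lower and upper bounds.

## A Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. A function is *tame* if its values, its gradient and the Lipschitz constant of its gradient are bounded by $C$. A nonnegative tame function $a$ satisfies $\|\nabla a\|^2\le Ca$.

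Let $S_{a,b}$ be an affine reparametrization of one fixed smooth step. It equals $0$ up to $a$, equals $1/2$ at the midpoint, equals $1$ from $b$ on, and has positive derivative on $(a,b)$. Put $\bar S_{a,b}=1-S_{a,b}$.

Let $T=KR+3$, let $Z$ be a large integer, and let $k=1+TZ$. Split $\mathbb R^k$ into the line spanned by a unit vector $e_0$ and $T$ blocks of dimension $Z$. The *secret direction* $e_i$ is a uniformly random standard basis vector of block $i$. No constant below depends on $T$ or $Z$.

## B Preliminary Lemmas

**Lemma B.1.** There are absolute constants $\beta,L_0>0$, a tame field $\Gamma:\mathbb R^k\to\mathbb R^k$ with $\|\Gamma\|\le1$, and a tame function $\omega:\mathbb R^k\to[0,1]$ such that
$$\langle z,\Gamma(z)\rangle-\tfrac18\|\Gamma(z)\|^2\le-2\beta\quad\text{whenever }\omega(z)<1.$$
Say that $z$ *hits* $e_i$ if $\|L_0z\|\le3$ and $\langle L_0z,e_i\rangle\ge1/4$. If $z$ hits no direction after $e_i$, where $i<T$, then near $z$ we have $\omega=0$ and $\Gamma$ is determined by $e_0,\dots,e_{i+1}$.

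*Proof.* Follow the line $\mathbb Re_0$ from $-\infty$ to $e_0$, and then the quarter circles through $e_0,e_1,\dots,e_T$. Smooth each corner within distance $1/10$, inside the span of the adjacent vectors. Do this so that the resulting unit-speed curve $\gamma$, with $\gamma(0)=0$, has $\|\gamma(r)\|$ nondecreasing for $r\ge0$. All corners but the first can be taken congruent and inside the unit sphere.

Nonadjacent pieces of $\gamma$ are a constant distance apart. So a tube of some absolute radius $r_0<1/10$ has normal coordinates $z=\gamma(r)+q$ with $q\perp\gamma'(r)$, and these have bounded first and second derivatives.

Choose a smooth $a$ with $a(r)=-r$ for $r\le1/2$, with $a\in[-1,-1/2]$ afterwards, and constant for $r\ge1$. Put $b=\bar S_{r_0/2,r_0}(\|q\|)$. Define $F(z)=-z$ outside the tube, and inside it
$$F(z)=-(1-b)z+b\Big(-q+\big[a(r)+2S_{-2,-1}(r)\bar S_{r_0/4,r_0/2}(\|q\|)\big]\gamma'(r)\Big).$$
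This also equals $-z$ for $r\le-2$. We have $\|F\|\ge c$, by the following cases.

- If $\|q\|\le r_0/4$, the tangential component is at least $1$.
- If $r_0/4\le\|q\|\le r_0/2$, the normal component is $-q$.
- Outside the tube, or if $\|q\|\ge r_0/2$ and $r\le1/2$, we have $F=-z$ and $\|z\|\ge r_0/2$.
- Otherwise $\langle F,\gamma'\rangle\le-b/2$ because $\langle\gamma,\gamma'\rangle\ge0$, and also $\|F\|\ge1/4-Cb$.

To end the tube, fade $b$ to zero along the last $1/8$ of the curve. Then $\|F\|\ge c$ still holds when $\|z-e_T\|\ge1/4$, and $F=-z$ for $\|z\|\ge2.5$. Set
$$\Gamma(z)=\frac{F(L_0z)}{\sqrt{1+\|F(L_0z)\|^2}},\qquad\omega(z)=\bar S_{1/4,1/2}(\|L_0z-e_T\|).$$
Since $\langle z,\Gamma(z)\rangle\le3/L_0$, a large $L_0$ gives the inequality. If $L_0z$ is near the arc from $e_i$ to $e_{i+1}$, then $z$ hits one of these two vectors. If $L_0z$ is near the corner at $e_i$, then $z$ hits $e_i$. This gives the last claim. ∎

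**Lemma B.2 (Engine).** There is a tame function $h(z,s,v,t)\ge0$ on $\mathbb R^k\times\mathbb R\times\mathbb R^k\times\mathbb R$ with these properties.

- (a) The gradient of $\|z\|^2+h$ has norm at least $c$ whenever $\|v\|\le3$ and $t\in[-1,2]$.
- (b) $\partial_th\ge0$ everywhere, and $\langle\nabla_vh,v\rangle\le0$ for $2\le\|v\|\le3$.
- (c) The secrets enter only through $\Gamma(z)$ and $\omega(z)$, and $t$ enters only through $\omega(z)S_{-2,3}(t)$.

*Proof.* Put $B=\langle z,v\rangle-\|v\|^2/8$, $\Pi=L\|v-\Gamma(z)\|^2$ and $\eta(s)=\sin^2(\pi s/2)$. Define $G$, with period $3$ in $s$, by
$$G+\frac{\beta s}3=\begin{cases}\eta(s)(B+\Pi+\beta),&0\le s\le1,\\ B+\eta(2-s)\Pi+\beta,&1\le s\le2,\\ \eta(3-s)B+\beta,&2\le s\le3.\end{cases}$$
Take constants $1\ll L\ll L'\ll L''$ and set
$$E=\bar S_{2,3}(\|z\|)\,\bar S_{3,4}(\|v\|)\big[G+L'(\|v\|-1)_+^2-\omega(z)S_{-2,3}(t)\big].$$
Choose a smooth nondecreasing $W$ that is constant on $[0,1]$ and has $W'\ge L''$ on $[2,\infty)$. Require also that $W(r)-L''r^2$ be nonnegative, at least $\sup|E|$ on $[0,3]$, and zero for large $r$. Define $h$ by
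$$\|z\|^2+h=\big(W(\|z\|)-E\big)/L''.$$
Then $h$ is tame and nonnegative, and (b) and (c) hold.

For (a), suppose $\|\nabla(E-W)\|\le\varepsilon$ for a small constant $\varepsilon$. The radial derivatives force $\|z\|<2$ and $\|v\|<2$. The $t$-derivative gives $\omega=O(\varepsilon)$, and hence $\nabla\omega=O(\sqrt\varepsilon)$. On $[1,2]$ we have $\partial_sG\le-\beta/3$. So $|\partial_sG|\le\beta/6$ leaves two possibilities:

1. $s\in[0,1]$, $\eta(s)\ge c$ and $B+\Pi>-\beta$;
2. $s\in[2,3]$, $\eta(3-s)\ge c$ and $B\le-c$.

Here we used $\eta'\le\pi\sqrt\eta$. The penalty on $v$ is convex and vanishes on the unit ball. Therefore $\langle\nabla_vG,v-v'\rangle\le O(\varepsilon)$ for all $\|v'\|\le1$.

In the first case take $v'=\Gamma(z)$. This gives $\|v-\Gamma(z)\|\le2/L$. By Lemma B.1, $B+\Pi\le-2\beta+O(1/L)<-\beta$, a contradiction.

In the second case $\|v\|\ge c$. The $z$-derivative gives
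$$\eta(3-s)v=W'(\|z\|)\,z/\|z\|+O(\sqrt\varepsilon).$$
Hence $\|z\|\ge1$ and $\langle z,v\rangle\ge\|v\|-O(\sqrt\varepsilon)$. But $v'=0$ gives $\langle z,v\rangle\le\|v\|^2/4+O(\varepsilon)\le\|v\|/2+O(\varepsilon)$, again a contradiction. ∎

We use the localized engine
$$\hat h(z,r;s,v,t)=h(z,s,v,t)\,\bar S_{\Lambda,2\Lambda}(r).$$
Here $r$ will be a rescaled squared distance from a critical point. We take $\Lambda$ to be a large constant, so that where $r\ge\Lambda$ the gradient of $r$ dominates that of $\hat h$.

## C The Hard Instance

Fix large integers $n_1,n_2$ and put $\delta_j=1/n_j$. Player $1$ is $x$, player $2$ is $y$, and $\bar\jmath$ denotes the opponent of $j$. The constants are chosen in this order: $\Lambda$ large, $c_0$ small, $L_1$ large, $L_2$ large, and finally the lower bound on $n_1,n_2$.

**Variables.** Player $j$ owns the blocks below. The actual coordinates of a block are the listed variable multiplied by its scale. Gradients and tameness refer to actual coordinates.

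| Block | Scale | Allowed set |
|---|---|---|
| position $p_j\in\mathbb R^{2^k}$ | $1$ | ball of radius $2$ |
| two engine pairs $(s,v)$ | $\sqrt{\delta_j}$ | $\lVert v\rVert\le2$ |
| door $d_j\in\mathbb R^Z$ | $\sqrt{\delta_j}$ | $d_j\ge0,\ \lVert d_j\rVert\le4n_j$ |
| $n_j$ main links in $\mathbb R^Z$ | $\sqrt{\delta_j}$ | unit ball |
| $2n_j$ helper links in $\mathbb R^Z$ for each main link of player $\bar\jmath$ | $\sqrt{\delta_1\delta_2}$ | unit ball |

Let $Q_j$ be $L_2$ times the sum of the squared actual distances of these blocks from their allowed sets.

Each link and each door has an independent *secret*, a uniformly random standard basis vector $e\in\mathbb R^Z$. A link at distance $r$ from its secret has three *signals*:
$$\chi=\bar S_{1/8,1/4}(r),\qquad\varphi=\bar S_{1/4,1/2}(r),\qquad\psi=\bar S_{1/16,4}(r).$$
The link is *done* if $r\le1/8$, in which case $\chi=\varphi=1$ and $\psi\ge1/2$. For a door with secret $e$, put
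$$t_j=\langle d_j,e\rangle\,\bar S_{5,6}(\delta_j\|d_j\|),\qquad g_j=\delta_j\int_{-\infty}^{t_j}S_{1,2},\qquad D_j=(1-g_j)_+^2.$$
Let $\theta=20(g_1+g_2)$.

**Chains.** Fix $j$. Index its main links by $i$, and the helpers of link $i$ by $(i,a)$. These helpers belong to the opponent. With $\chi_0=\varphi_0=\chi_{i,0}=1$, define
$$\xi_i=\theta+\delta_{\bar\jmath}\sum_{a=1}^{2n_{\bar\jmath}}\chi_{i,a-1}\psi_{i,a},\qquad\zeta_i=S_{1/4,1/2}(\xi_i),$$
$$H_j=\sum_{i=1}^{n_j}(\varphi_{i-1}-\xi_i)_+^2,\qquad o_j=S_{1/8,1/4}(H_j),$$
$$V_j=-c_0\delta_j\Big[H_j+\sum_{i=1}^{n_j}\chi_{i-1}\big(1-\zeta_i(1-\psi_i)\big)+\chi_{n_j}S_{-2,3}(t_j)\Big].$$
Note that $-3c_0\le V_j\le0$.

**Stakes.** Let $\rho\ge0$ be smooth and equal to $1-r^2$ on $[0,1/4]$. Require $\rho'<0$ on $(0,1)$, $\rho(1)=0$, $\rho'>0$ on $(1,4)$, and $\rho$ constant afterwards. Write $\rho_j=L_1\rho(\|p_j\|)$, and let $\tilde p_j$ be the first $k$ coordinates of $p_j$. Using the first engine pair of player $j$, put
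$$A_j=D_j\exp\Big(V_j+\rho_j-L_1\delta_j\,\hat h\big(\tilde p_j/\sqrt{\delta_j},\ \|p_j\|^2/\delta_j;\ s,v,t_j\big)\Big).$$

**Matching pennies.** Let $J_1,\dots,J_k$ be anticommuting skew-symmetric orthogonal matrices on $\mathbb R^{2^k}$, such as multiplication by the generators of the Clifford algebra. For every unit vector $P$, the vectors $J_aP$ are orthonormal and orthogonal to $P$. Set
$$P_j=S_{1/4,1/2}(\|p_j\|)\frac{p_j}{\|p_j\|},\qquad w_0=\langle P_1,P_2\rangle,\qquad z=\big(\langle P_1,J_aP_2\rangle\big)_{a\le k}.$$
Using the second engine pair of each player, put
$$w=w_0-\frac{\delta_1o_1}2\,\hat h\Big(\frac z{\sqrt{\delta_1}},\frac{2-2w_0}{\delta_1};s,v,t_1\Big)+\frac{\delta_2o_2}2\,\hat h\Big(\frac z{\sqrt{\delta_2}},\frac{2+2w_0}{\delta_2};s,v,t_2\Big).$$
The two corrections are supported near $w_0=1$ and $w_0=-1$ respectively, so $w\in[-1,1]$.

**Payoff.** Let $\Upsilon$ be smooth, with $\Upsilon(0)=0$, $0\le\Upsilon'\le1/4$ and $\Upsilon=5$ on $[30,\infty]$. Take $L_1\rho(1/2)\ge30$. Put
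$$\tau=\sum_{j=1}^2\big[\Upsilon(\rho_j)+\Upsilon(-\ln D_j)\big],\qquad\ell=\ln\frac{A_1}{A_2},\qquad b(\ell)=(-\ell-1)_+^2,$$
$$U_1=\big(\sqrt{2+2w}-b(\ell)\big)_+^2+(\ell+\tau-1)_+^2,$$
$$U_2=\big(\sqrt{2-2w}-b(-\ell)\big)_+^2+(-\ell+\tau-1)_+^2.$$
The weight $\alpha=U_1/(U_1+U_2)$ is $0$ for $\ell\le-21$ and $1$ for $\ell\ge21$. We extend it accordingly to $\ell=\pm\infty$. Finally,
$$f=f_0+Q_1(x)-Q_2(y),\qquad f_0=\alpha A_1-(1-\alpha)A_2,$$
with $f_0=0$ when $A_1=A_2=0$. The two players have mirror-image roles, under $f\mapsto-f$ and $w\mapsto-w$.

**Lemma C.1.** The function $f_0$ is tame, and its gradient in any block is at most $C$ times the scale of that block. In particular, $\nabla f$ is $C$-Lipschitz.

*Proof.* Each $\xi_i-\theta$ is a sum of nearest-neighbor terms, with gradient $O(\delta_j^{-1/2})$ and Hessian $O(1/\delta_j)$. The same bounds hold for the main signals. The sums defining $\delta_jH_j$ and $V_j$ couple only neighboring indices, apart from the common tame term $\theta$. Hence they are tame.

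Since $\|\nabla H_j\|^2\le CH_j/\delta_j$, the function $o_j$ has gradient $O(\delta_j^{-1/2})$ and Hessian $O(1/\delta_j)$. So do the engines of player $j$. It follows that $A_j$, $w$ and $\tau$ are tame.

For $|\ell|\le21$ we have $1/4\le U_1+U_2\le C$. Indeed, if $|\ell|\le3/2$ then one first summand is at least $(\sqrt2-1/4)^2$. Otherwise one second summand is at least $1/4$. The inequality $\|\nabla w\|^2\le C(1\pm w)$ shows that the square roots contribute bounded first and second derivatives.

In this range of $\ell$, both $A_j$ are comparable to $A=A_1+A_2$. Thus $\nabla\ell=O(A^{-1/2})$ and $\nabla^2\ell=O(1/A)$. So $f_0=A\alpha-A_2$ has bounded Hessian almost everywhere. Its gradient is $O(\sqrt A)$, which also covers the set $A=0$.

The block bounds follow from the chain rule, because $\partial f_0/\partial A_j$, $\partial f_0/\partial w$ and $\partial f_0/\partial\tau$ are bounded. ∎

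The function $f_0$ is nondecreasing in $A_1$ and $w$, and nonincreasing in $A_2$. Inspecting $V_j$ and $o_j$ gives the following monotonicity property.

> **(M)** Raising a signal of any link owned by $x$ does not increase $f_0$.

Let $\bar A_j$ be $A_j$ with $H_j$ replaced by $0$ and every $\zeta_i$ replaced by $1$. It depends only on the variables of player $j$. If $\chi_{i-1}(1-\zeta_i)>0$, then $\varphi_{i-1}-\xi_i\ge1/2$. Therefore
$$0\le\bar A_j-A_j\le C\delta_jH_jA_j.\tag{2}$$
Player $j$ can make $g_j\ge1$ with $Q_j=0$. This gives $A_j=0$ and $A_{\bar\jmath}=\bar A_{\bar\jmath}$. Consequently
$$\Phi(x)=\bar A_1+Q_1,\qquad\Psi(y)=-\bar A_2-Q_2,\tag{3}$$
and both optima are attained. The saddle points are exactly the points with $D_1=D_2=Q_1=Q_2=0$. Also $\mathrm{gap}(0,0)\le C$.

## D The Two-Sided PL Condition

Put $u=\sqrt{2+2w}$, and write subscripts on $\alpha$ for partial derivatives. Let $\lambda=\alpha A_1+A\alpha_\ell$ be the derivative of $f_0$ with respect to $\ln A_1$. Direct differentiation gives $|\alpha_\tau|\le\alpha_\ell$, and $\alpha_w\le C\sqrt\alpha$ for $w\ge0$.

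**Lemma D.1.** If $\tau\ge5$, then $\alpha_\ell\ge c\sqrt{\alpha(1-\alpha)}$. At every point with $\alpha>0$, at least one of the following holds:

- **(I)** $\lambda\ge cA\sqrt\alpha$;
- **(II)** $\tau<5$, $u\le1/2$, $\alpha\le Cu^2$ and $\alpha_u\ge c\sqrt\alpha$.

These constants do not depend on $c_0$ or $L_1$.

*Proof.* Suppose $\tau\ge5$. The first summand of $U_j$ is at most $4$, and it vanishes unless the second is at least $1$. So the second summand is at least $U_j/5$, and $|\partial_\ell U_j|\ge c\sqrt{U_j}$. This proves the first claim.

If $\alpha$ exceeds a small constant, then $\lambda\ge\alpha A_1\ge cA$, which gives (I). Otherwise $U_1\le1/16$ and $U_2\ge c$.

If $\ell\le-3/2$, or if the second summand of $U_1$ is at least $U_1/5$, then $\partial_\ell U_1\ge c\sqrt{U_1}$ and (I) holds. In the remaining case $\tau<5$, $b(\ell)\le1/4$, and $u-b(\ell)$ lies between $\sqrt{4U_1/5}$ and $1/4$. This gives (II). ∎

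**Proposition D.1.** Assumption 2.3 holds with $\mu_j=c\delta_j$.

*Proof.* By symmetry it suffices to treat $x$. By (3), we must show
$$\|\nabla_xf\|^2\ge c\delta_1\big[A\alpha+(\bar A_2-A_2)+Q_1\big].\tag{4}$$

**Step 1: the penalty causes no cancellation.** We claim that in each block of $x$,
$$\|\nabla f\|^2\ge c\big(\|\nabla f_0\|^2+\|\nabla Q_1\|^2\big).$$
Call a block *far* if its unscaled distance from its allowed set is at least $1$. In a far block $\nabla Q_1$ dominates, by Lemma C.1 and the choice of $L_2$.

Suppose the block is not far. For a link, the two gradients have nonnegative inner product by (M). The same holds for an engine pair by Lemma B.2(b), and for the position because $\rho'>0$ on $[2,3]$.

For the door, $\nabla f_0$ is parallel to the secret $e$ and vanishes when $t_1\ge2n_1$. When $t_1\le0$, both gradients have nonpositive $e$-component. When $0<t_1<2n_1$, the $e$-component of $\nabla Q_1$ is at most half its norm. The claim follows.

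Since $\|\nabla Q_1\|^2\ge Q_1$, the last term of (4) is accounted for. If a block other than a helper link is far, then $\|\nabla_xf\|^2\ge c\delta_1$ and (4) follows. So assume that none is far.

**Step 2: helper links.** Suppose $\alpha\le1/2$ and $H_2>0$. Then $\theta<1$, so $A_2\ge c$ and $-\partial f_0/\partial\ln A_2\ge c$.

Take a nonzero summand $i$ of $H_2$. Since $\xi_i<1$, some helper of link $i$ is not done. Consider the first such helper. If it is not far, moving it toward its secret raises $\xi_i$ at unscaled rate at least $c\delta_1$. By (M), its block has gradient at least $c\sqrt{\delta_1\delta_2}\,(\varphi_{i-1}-\xi_i)$. If it is far, the penalty gives the same bound. Summing over $i$,
$$\|\nabla_xf\|^2\ge c\delta_1\delta_2H_2.\tag{5}$$
By (2), this accounts for $\bar A_2-A_2$ when $\alpha\le1/2$. When $\alpha>1/2$, that term is at most $CA\alpha$. It remains to prove, for $A\alpha>0$, that
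$$\|\nabla_xf\|^2\ge c\delta_1A\alpha.\tag{6}$$

**Step 3: case (II).** As $\tau<5$, both $P_j$ are unit vectors and $A\ge c$. Rotating $p_1$ changes only $w$.

If $w=w_0$ near the point, then $u=\|P_1+P_2\|$ has tangential gradient at least $c$. Hence $\|\nabla_xf\|\ge c\sqrt\alpha$. Otherwise the engine of player $2$ is active. Then $H_2\ge1/8$ and $\alpha\le Cu^2\le C\delta_2$, and (5) gives (6).

**Step 4: case (I).** First consider increasing $t_1$. Put $\gamma=|\partial_{t_1}\ln D_1|$, so that $\gamma\ge2\delta_1S_{1,2}(t_1)$. The factor $D_1$ lowers $f_0$ at rate $\lambda\gamma$. Only three effects oppose this:

- The change of $\tau$ contributes at most $\lambda\gamma/4$.
- The change of $V_1$ through $\theta$ contributes at most $Cc_0\lambda\gamma$.
- The change of $o_1$ through $\theta$ contributes at most $C\sqrt{\delta_1}\,\lambda\gamma$. This uses (I), the bound $\alpha_w\le C\sqrt\alpha$, and $|\partial_\theta H_1|\le2\sqrt{n_1H_1}$ with $H_1\le1/4$.

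Thus $-\partial_{t_1}f_0$ is at least $\lambda\gamma/2$, plus the nonnegative contributions of the factors $S_{-2,3}(t_1)$ in $V_1$ and in the engines. We distinguish five situations.

*(a) $t_1\ge2$.* Here $\gamma=2\delta_1/\sqrt{D_1}$. The squared gradient in the door is at least $c\lambda^2\delta_1/D_1$. Since $A_1\ge cD_1$, this gives (6).

From now on $t_1\in[-1,2]$, so $A_1\ge c$. It suffices to find a derivative of size $c\sqrt{\delta_1\alpha}$.

*(b) $\|p_1\|^2\le\Lambda\delta_1$.* Here $P_1=0$ and $\Upsilon(\rho_1)$ is constant. In the variable $p=p_1/\sqrt{\delta_1}$, the position and the first engine pair enter $\ln A_1$ as $-L_1\delta_1(\|p\|^2+h)$. Lemma B.2(a) gives a derivative of size at least $c\lambda\sqrt{\delta_1}$.

*(c) $\|p_1\|^2>\Lambda\delta_1$ and $\rho_1\ge1/10$.* The radial derivative of $\rho_1$ has size at least $c\sqrt{\delta_1}$. It dominates the engine term and the effect of $\tau$.

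The quantity $w$ varies radially only when $1/4<\|p_1\|<1/2$. There $\tau\ge5$, and $w$ changes $\alpha$ at rate at most $C\sqrt{\alpha(1-\alpha)}\le C\alpha_\ell$, with $C$ independent of $L_1$. Meanwhile $\rho_1$ changes at rate at least $cL_1$, so it dominates this effect too. The radial derivative of $f_0$ therefore has size at least $c\lambda\sqrt{\delta_1}$.

*(d) $\rho_1<1/10$ and $H_1<1/4$.* Let $i$ be the first main link of $x$ that is not done. Then $\chi_{i-1}=\varphi_{i-1}=1$, so $\xi_i>1/2$ and $\zeta_i=1$. By (M), moving this link toward its secret lowers $f_0$ at rate at least $c\lambda\sqrt{\delta_1}$. If all main links are done, the last term of $V_1$ gives the same rate in the door.

*(e) $\rho_1<1/10$ and $H_1\ge1/4$.* Now $o_1=1$ and $\theta<1$. Hence
$$\ln A_1\le0.1,\qquad\ln A_2\ge\rho_2-0.3,\qquad\tau\le0.1+\rho_2/4.$$
So $\ell+\tau<1$. Since $\alpha>0$, we get $U_1=(u-b(\ell))^2$ and $\ell>-3$. It follows that $\rho_2<4$ and $\tau<5$, and so both $P_j$ are unit vectors.

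Moreover, $U_2$ equals $4-u^2$ plus a term independent of $u$. Therefore
$$\alpha_u=\frac{2\sqrt{U_1}\,U_2+2uU_1}{(U_1+U_2)^2}\ge c\sqrt\alpha.$$
If $u\le1/2$, then (II) holds and Step 3 applies. Otherwise $\alpha_w\ge c\sqrt\alpha$, and it suffices to find a derivative of $w$ of size $c\sqrt{\delta_1}$.

When $2-2w_0\ge\Lambda\delta_1$, rotating $p_1$ away from $P_2$ gives such a derivative. When $2-2w_0<\Lambda\delta_1$, parametrize $P_1$ by its projection $q$ onto $P_2^\perp$. The entries of $z$ are orthonormal coordinates of $q$, and
$$2-2w_0=2-2\sqrt{1-\|q\|^2}$$
has $z$-gradient $2z+O(\delta_1^{3/2})$. Since $2-2w=2-2w_0+\delta_1h$, Lemma B.2(a) supplies the derivative. ∎

## E Proofs of the Lower Bounds

**Stages.** Order the chain of player $j$ as follows: the helpers of main link $1$, then main link $1$, then the helpers of main link $2$, and so on. Each helper $(i,a)$ with $a<n_{\bar\jmath}/4$ starts a new *stage*. The last stage started for a given $i$ also contains the remaining helpers of $i$ and main link $i$. Each chain has at least $n_1n_2/5$ stages.

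A query *hits* a link if that block is within distance $1/2$ of its secret. It *hits* a door if $\langle d_j,e\rangle\ge1$ and $\|d_j\|\le6n_j$.

Consider a query that hits no door and has $\omega=0$ near all four engine arguments. In each chain, suppose the last stage it hits is not the final one. Call the first link of the following stage the *next link*. If nothing is hit, the next link is the first link of the chain.

Near such a query, $f$ depends on no link secret beyond the next links and on no door secret. To see this, note that a helper matters only if it or its predecessor is hit. If the next link is $(i,a)$, then $\xi_i\le a\delta_{\bar\jmath}<1/4$, so $\zeta_i=0$. For all later indices $i'$ we have $\varphi_{i'-1}=\chi_{i'-1}=0$. Finally, $g_j=0$, and the factors $S_{-2,3}(t_j)$ are multiplied by $\chi_{n_j}=0$ or by $\omega=0$.

**Oracle.** At any query, let $g^-$ be the gradient obtained by setting the signals of the next links, where they exist, to zero. Inside $f_0$, this is the same as translating each of those two blocks by a bounded unscaled distance. By Lemma C.1,
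$$\|\nabla f-g^-\|^2\le C\delta_1\delta_2.$$
The oracle draws a fresh coin $X\sim\mathrm{Bernoulli}(\pi_0)$ and returns
$$g^-+\frac X{\pi_0}(\nabla f-g^-).$$
It is unbiased, with variance at most $C\delta_1\delta_2(1-\pi_0)/\pi_0$.

**Lemma E.1.** Let $Z$ be large enough. If an algorithm's output hits a door with probability at least $1/2$, then
$$\pi_0mKR\ge cn_1n_2\qquad\text{and}\qquad R(\ln m+2\pi_0K)\ge cn_1n_2.$$

*Proof.* Give each client a counter, initially zero, that increases whenever its coin is $1$. After each round, replace all counters by their maximum.

Run a simulation in which a client with counter $a$ is told the secrets of the first $a$ stages of both chains. After its $i$-th step overall, it is also told $e_1,\dots,e_i$. Answer each query as if it hit no untold secret. Stop the simulation if a counter reaches $n_1n_2/5$.

By the discussion above and Lemma B.1, these answers can be computed from the told secrets. They agree with the true oracle until some untold secret is hit.

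Given the coins, each simulated query is independent of the secrets not yet told. One query hits at most one candidate secret per link, $36n_j^2$ candidates per door, and $4\cdot144$ candidates per direction. Treat the output as one more query. For large $Z$, the probability that the simulation ever hits an untold secret is at most $1/10$.

Door secrets are never told. So the final counter must reach $n_1n_2/5$ with probability at least $2/5$. Its expectation is at most $\pi_0mKR$. The exponential moment bound for the maximum of $m$ binomials shows that its expectation is also at most $R(\ln m+2\pi_0K)$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 4.1.** Let $l_0$ be the smoothness constant of $f$. For $G>0$, replace $f$ by $Gf(\cdot/r)$, where $r^2=Gl_0/l$, and rescale the oracle accordingly. The new function is $l$-smooth, has PL constants $cl\delta_j$, and has initial gap at most $CG$.

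At a point that hits no door, $D_1=D_2=1$. So (3) gives
$$\Phi(x)-f^*\ge cG.\tag{7}$$
Choose $n_j=\lfloor c\kappa_j\rfloor$ and $G=C\epsilon$. The variance is at most $\sigma^2$ if
$$\frac1{\pi_0}=1+\frac{c\,n_1n_2\sigma^2}{lG},$$
and this quantity is $\Theta(N)$. By (7), a successful output must hit a door. Lemma E.1 now gives (1). ∎

**Proof of Corollary 4.1.** At a saddle point, $\langle d_j,e\rangle\ge n_j$ and $\|d_j\|\le4n_j$ for both $j$. So a point that hits no door has squared distance at least $cr^2\max_jn_j\ge cG\kappa'/l$ from $\mathcal S$. Take $G=Cl\epsilon^2/\kappa'$. ∎

**Proof of Corollary 4.2.** Take $G=c\Delta$, $n_2=\lfloor c\kappa\rfloor$ and $n_1=\lfloor c'lG/\epsilon^2\rfloor\ge n_2$. At a point that hits no door, (7) and Proposition D.1 give $\|\nabla f\|^2\ge clG/n_1$. This exceeds $\epsilon^2$ for small $c'$.

The same bound holds for $\nabla\Phi(x)$. To see this, apply the PL inequality in $x$ at a best response $y$, where $\nabla_xf=\nabla\Phi$. Now apply Lemma E.1 with $1/\pi_0=\Theta(1+\kappa\sigma^2/\epsilon^2)$. ∎

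## F Proofs of the Upper Bounds

**Proof of Theorem 3.1.** Choose
$$\nu^2=\frac{l\epsilon}{1200\kappa_1\kappa_2},\qquad I=\big\lceil C\kappa_1\ln(4\Delta/\epsilon)\big\rceil,\qquad J=\big\lceil C\ln(4\kappa_1\kappa_2\Delta/\epsilon)\big\rceil.$$
Assume for now that every estimate has error at most $\nu$. Define
$$\hat\Phi(z)=\min_x\{\Phi(x)+l\|x-z\|^2\},\qquad\Psi_z(y)=\min_x\{f(x,y)+l\|x-z\|^2\}.$$
Let $x=x_z(y)$ attain the second minimum. This map is $1$-Lipschitz in $y$, so $\nabla\Psi_z(y)=\nabla_yf(x,y)$ is $2l$-Lipschitz. Moreover,
$$0\le\hat\Phi(z)-\Psi_z(y)\le\Phi(x)-f(x,y)\le\frac{\|\nabla\Psi_z(y)\|^2}{2\mu_2}.\tag{8}$$
We maintain the invariants $\hat\Phi(z)-f^*\le2\Delta$ and $\Psi_z(y)\ge\Psi(y_0)$.

*Inner loop.* The invariants give $\|\nabla\Psi_z\|^2\le12l\Delta$. With (8), they give $l\|x-z\|^2=\Psi_z(y)-f(x,y)=O(\kappa_2\Delta)$. Step 2 is a $1/2$-contraction with error $\nu/(2l)$, so it ends with $\|\hat x-x\|\le2\nu/l$. Hence $\hat g_y$ is within $3\nu$ of $\nabla\Psi_z(y)$.

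*Ascent loop.* At each ascent step $\|\nabla\Psi_z\|\ge6\nu$, so $\Psi_z$ increases by at least $3\|\nabla\Psi_z\|^2/(16l)$. By (8), the loop ends after $O(\kappa_2\ln(l\Delta/\nu^2))$ steps. At that time $\|\nabla\Psi_z\|\le12\nu$.

*Outer loop.* Since $\nabla_xf(x,y)=2l(z-x)$, the PL inequality in $x$ gives $f(x,y)-f^*\le2\kappa_1l\|x-z\|^2$. Together with $f(x,y)+l\|x-z\|^2\le\hat\Phi(z)$, this yields
$$f(x,y)-f^*\le\frac{\hat\Phi(z)-f^*}{1+1/(2\kappa_1)}.$$
By (8),
$$\hat\Phi(\hat x)\le\Phi(x)+4\nu^2/l\le f(x,y)+76\nu^2/\mu_2.$$
After $i$ outer steps we therefore have
$$\hat\Phi(z)-f^*\le\Big(1+\frac1{2\kappa_1}\Big)^{-i}\Delta+\frac{228\kappa_1\nu^2}{\mu_2},$$
which preserves the invariant. At the last step,
$$\Phi(\hat x)\le f(\hat x,y)+\frac{(10\nu)^2}{2\mu_2}\le\hat\Phi(z)+\frac{56\nu^2}{\mu_2}\le f^*+\frac\epsilon2.$$
The second run gives $\Psi(\hat y)\ge f^*-\epsilon/2$. In total, $\tilde O(\kappa_1\kappa_2)$ estimates are used.

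*Estimates.* Averaging $\lceil36\sigma^2/(m\nu^2)\rceil$ samples per client, and at least one, gives error at most $\nu/3$ with probability at least $3/4$. Form $q$ independent averages in one round, and select one that lies within $2\nu/3$ of more than half of them. Its error exceeds $\nu$ with probability at most $e^{-q/8}$. A logarithmic $q$ and a union bound complete the proof. ∎

**Proof of Corollary 3.1.** The functions $\Phi$ and $-\Psi$ are smooth and PL with constants $\mu_1$ and $\mu_2$ (Yang et al., 2020). A smooth $\mu$-PL function exceeds its minimum by at least $\mu/2$ times the squared distance to its minimizers (Karimi et al., 2016). Since $\mathcal S=\arg\min\Phi\times\arg\max\Psi$, the squared distance to $\mathcal S$ is at most $2\kappa'\,\mathrm{gap}/l$. Apply Theorem 3.1 with target gap $\min\{\Delta,\,l\epsilon^2/(2\kappa')\}$. ∎
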